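# The Cost of Decode-and-Forward in Gaussian Relaying of Simultaneous Multicasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian compound multiple access channel with a relay (cMACr) is considered, with each transmitter out of range of at least one receiver. The largest possible improvement on decode-and-forward (DF) is determined in two senses.

First, for the single-band channel without cross-reception, every achievable rate triplet is shown to be achievable by DF once all powers are multiplied by $(e^{2(R_1+R_2)}-1)/(e^{2R_1}+e^{2R_2}-2)$, where $R_1,R_2$ are the transmitters' rates in nats. No smaller factor works for all such channels. The low-power capacity region of this channel follows for all gains. Its exact capacity region is found when one transmitter is sufficiently strong and its receiver has the better relay link. Both regions can lie strictly inside the cut-set bound.

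Second, the outer bound of Gündüz, Simeone, Goldsmith, Poor and Shamai is shown to fail for some Gaussian channels in which the relay has a second band. It becomes valid when the relay's noise variance is halved in the formula, and no smaller correction suffices. The worst-case low-power loss of DF over the whole class is exactly 3 dB of transmitter–relay gain.

## I. Introduction

Consider two base stations that must each deliver a message to users in both of their cells, with a relay on the cell boundary. The relay's power has two uses. It can carry each message into the other cell, or it can reinforce a base station's signal coherently in that station's own cell. The second use requires the relay to anticipate the signal, and a signal that the relay can anticipate tells it nothing new. Decode-and-forward (DF) is one way of resolving this conflict, and we ask how much better any other can be.

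This network is the *compound multiple access channel with a relay* (cMACr) of Gündüz, Simeone, Goldsmith, Poor and Shamai [1], [2]. They give DF and compress-and-forward (CF) regions, building on [3]. For channels without cross-reception they also state an outer bound, which is the DF region without its sum-rate constraint at the relay. Bounds for the network with linked transmitters appear in [4], [5]. For the related degraded Gaussian multiple access relay channel, DF is shown in [6] to meet the cut-set sum rate for a class of parameters. For the three-node Gaussian relay channel, the cut-set bound is known to be loose [7], and linear relaying can need less energy per bit than DF [8], [9].

We start with a family of outer bounds, obtained by dividing the relay's noise between the two transmitters. They apply whenever each transmitter is out of range of some receiver. The two extreme divisions give a closed-form bound for the single-band channel without cross-reception, which is the Gaussian model of [1]. For that model we determine the worst-case power penalty of DF at every rate triplet, the low-power capacity region, and the exact capacity region for a set of parameters with nonempty interior. The cut-set bound is too weak for any of these results.

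These results would also follow from the outer bound of [1] if it held for Gaussian channels in general. We show that it does not. The bound is valid for our class when its two uplink constraints are computed with noise variances $\nu_1$ and $\nu_2$ if and only if $\nu_1+\nu_2\le1$, whereas [1] takes $\nu_1=\nu_2=1$. The counterexamples give the relay a second band, or let one receiver hear both transmitters.

Our converse takes past observations of the inputs as auxiliary variables, as in the cribbing converse of [10]. The examples use linear relaying of rank-one inputs [8], [9]. Their exponentially growing signals, and the associated Cauchy matrix, are borrowed from linear feedback codes [11], [12], although no feedback is present here.

Section II gives the model and Section III the outer bounds. Section IV treats the single-band channel without cross-reception. Section V treats a second band or a cross link, and Section VI concludes.

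## II. System Model

Transmitter $k$ sends $X_k$, $k=1,2$. The relay receives $Y_3$ and sends $\mathbf X_3=(X_3,X_3')$, and receiver $j$ observes $\mathbf Y_j=(Y_j,Y_j')$, where

$$
\begin{aligned}
Y_j&=g_{j1}X_1+g_{j2}X_2+\eta_jX_3+Z_j,\qquad Y_j'=\eta_j'X_3'+Z_j',\qquad j=1,2,\\
Y_3&=\gamma_1X_1+\gamma_2X_2+Z_3.
\end{aligned}\tag{1}
$$

The noises are standard Gaussian, independent of each other and over time. All gains are non-negative, and $\gamma_k,\eta_j>0$. The primed variables form the relay's *second band*, which is absent if $\eta_1'=\eta_2'=0$. We assume throughout that each transmitter is out of range of some receiver:

$$g_{1k}\,g_{2k}=0,\qquad k=1,2.\tag{2}$$

**Definition 2.1.** The *basic model* has no second band, $g_{11}=g_{22}=1$ and $g_{12}=g_{21}=0$.

The Gaussian channel of [1] is the basic model with $\gamma_1=\gamma_2$ and $\eta_1=\eta_2$.

**Definition 2.2.** The messages $W_1,W_2,W_3$ are independent and uniform, with rates $\mathbf R=(R_1,R_2,R_3)$. In a code of length $n$, $X_k^n$ is a function of $W_k$, and $\mathbf X_{3i}$ is a function of $(W_3,Y_3^{i-1})$. The expected average powers of $X_1,X_2,X_3,X_3'$ are at most $\mathbf P=(P_1,P_2,P_3,P_3')$. The *capacity region* $\mathcal C(\mathbf P)$ is the closure of the set of rates at which both receivers can decode all three messages with vanishing average error probability.

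Rates are in nats, $C(x)=\frac12\ln(1+x)$ and $\bar k=3-k$. We write $s_1=e^{2R_1}-1$, $s_{13}=e^{2(R_1+R_3)}-1$, and so on, for the signal-to-noise ratios that the rate sums require.

Consider distributions that meet the power constraints and have the form

$$p(q)\,p(x_1,u_1|q)\,p(x_2,u_2|q)\,p(\mathbf x_3|u_1,u_2,q),\tag{3}$$

together with the following conditions, for $j,k=1,2$ and $\mathcal A\subseteq\{1,2\}$:

$$R_k\le I(X_k;Y_3|U_k,X_{\bar k},\mathbf X_3,Q),\tag{4a}$$

$$R_1+R_2\le I(X_1,X_2;Y_3|U_1,U_2,\mathbf X_3,Q),\tag{4b}$$

$$R_3+\sum_{k\in\mathcal A}R_k\le I(X_{\mathcal A},\mathbf X_3;\mathbf Y_j|X_{\mathcal A^c},U_{\mathcal A^c},Q).\tag{4c}$$

**Definition 2.3.** $\mathcal D_\nu(\mathbf P)$ is the closure of the set of rates satisfying (4a)–(4c) for some distribution (3), when $Z_3$ is given variance $\nu$. The region $\mathcal O_{\nu_1,\nu_2}(\mathbf P)$ is defined likewise from (4a) and (4c) alone. In it, the bound (4a) on $R_k$ is computed with variance $\nu_k$, and is dropped if $\nu_k=0$.

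The actual channel always has unit noise variance. The statements of [1] are made for discrete alphabets and then applied to Gaussian channels. We refer to their Gaussian forms with power constraints, and we use two of them.

- *DF* [1, Prop. 4.1]: $\mathcal D_1(\mathbf P)\subseteq\mathcal C(\mathbf P)$. More generally, (4a)–(4c) suffice for achievability on any memoryless cMACr.
- *CF* [1, Prop. 4.2]: in the basic model, take independent inputs and a test channel from $Y_3$ to $\hat Y_3$. Then $\mathbf R$ is achievable if, for $j,k=1,2$,

$$
\begin{gathered}
R_k\le I(X_k;Y_j,\hat Y_3|X_{\bar k},X_3),\qquad R_1+R_2\le I(X_1,X_2;Y_j,\hat Y_3|X_3),\\
R_3+I(Y_3;\hat Y_3|X_3,Y_j)\le I(X_3;Y_j).
\end{gathered}\tag{5}
$$

The outer bound [1, Prop. 4.3], which we do not use, asserts that $\mathcal C\subseteq\mathcal O_{1,1}$ whenever $g_{12}=g_{21}=0$.

## III. Outer Bounds on the Capacity Region

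The difficulty in a converse is that (3) requires independent auxiliary variables, while the relay's observation couples the two messages. We remove the coupling by writing that observation as the sum of two independent ones.

**Proposition 3.1.** For any channel satisfying (1)–(2), and any $\nu_1,\nu_2\ge0$ with $\nu_1+\nu_2\le1$, we have $\mathcal C(\mathbf P)\subseteq\mathcal O_{\nu_1,\nu_2}(\mathbf P)$.

*Proof.* Lowering $\nu_k$ enlarges the region, so assume $\nu_1+\nu_2=1$. Write $Z_{3i}=\zeta_{1i}+\zeta_{2i}$, with independent $\zeta_{ki}\sim\mathcal N(0,\nu_k)$. For a given code, define

$$V_{ki}=\gamma_kX_{ki}+\zeta_{ki},\qquad U_{ki}=V_k^{i-1},\qquad G_k=(W_k,\zeta_k^n).$$

The variables $G_1,G_2,W_3$ are independent, and $(X_{ki},U_{ki})$ is a function of $G_k$. The relay input $\mathbf X_{3i}$ is a function of $W_3$ and $Y_3^{i-1}=U_{1i}+U_{2i}$. With $Q$ a uniform time index, the joint distribution therefore has the form (3).

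Suppose $\nu_k>0$, and use (2) to pick a receiver that does not hear transmitter $k$. Its output is a function of $V_k^n$ and of $G_{\bar k}$, $W_3$ and its own noise. The last three are jointly independent of $(W_k,V_k^n)$. Fano's inequality gives, with $\epsilon_n\to0$,

$$n(R_k-\epsilon_n)\le I(W_k;V_k^n)=\sum_{i=1}^n I(X_{ki};V_{ki}|U_{ki}).$$

Given $U_{ki}$, the pair $(X_{\bar ki},\mathbf X_{3i})$ is a function of $(G_{\bar k},W_3)$, so it is conditionally independent of $(X_{ki},V_{ki})$. Adding it to the conditioning changes nothing. This is (4a) with noise variance $\nu_k$.

Next, $(W_{\mathcal A},W_3)$ is independent of $G_{\mathcal A^c}$. Hence

$$
\begin{aligned}
n\Big(R_3+\sum_{k\in\mathcal A}R_k-\epsilon_n\Big)&\le I(W_{\mathcal A},W_3;\mathbf Y_j^n|G_{\mathcal A^c})\\
&\le\sum_{i=1}^n\big[h(\mathbf Y_{ji}|X_{\mathcal A^c,i},U_{\mathcal A^c,i})-h(Z_{ji},Z_{ji}')\big].
\end{aligned}
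$$

The last sum is $n$ times the right side of (4c). Letting $n\to\infty$ completes the proof. ∎

**Remark 3.1.** The choice $(\nu_1,\nu_2)=(1,0)$ treats the relay as though it knew $W_2$, like the partially cognitive relay of [1]. The choice $(\frac12,\frac12)$ is the formula of [1] with the relay's noise variance halved.

We next evaluate the regions.

**Proposition 3.2.** $\mathcal O_{\nu_1,\nu_2}(\mathbf P)$ is the set of non-negative rates satisfying

$$\nu_ks_k\le\gamma_k^2(P_k-a_k),\qquad k=1,2,\tag{6a}$$

$$R_3+\sum_{k\in\mathcal A}R_k\le C(\Pi_j(\mathcal A))+C(\eta_j'^2P_3'),\qquad j=1,2,\quad\mathcal A\subseteq\{1,2\},\tag{6b}$$

for some $a_k\in[0,P_k]$ and $b_k\ge0$ with $b_1+b_2\le P_3$, where

$$\Pi_j(\mathcal A)=\sum_{k\in\mathcal A}\big(g_{jk}^2P_k+2g_{jk}\eta_j\sqrt{a_kb_k}\big)+\eta_j^2\Big(P_3-\sum_{k\notin\mathcal A}b_k\Big).$$

The region $\mathcal D_\nu(\mathbf P)$ is obtained by taking $\nu_1=\nu_2=\nu$ and adding

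$$\nu s_{12}\le\gamma_1^2(P_1-a_1)+\gamma_2^2(P_2-a_2).\tag{6c}$$

*Proof.* Fix a distribution (3), and subtract from each input its conditional mean given $Q$. This preserves (3) and the mutual informations, and does not increase the powers. Put

$$\hat X_k=\mathbb E[X_k|U_k,Q],\quad T_k=\mathbb E[X_3|U_k,Q],\quad a_k=\mathbb E\hat X_k^2,\quad b_k=\mathbb ET_k^2.$$

By conditional independence given $Q$, each of $X_1,\hat X_1,T_1$ is orthogonal to each of $X_2,\hat X_2,T_2$. Thus $0\le\mathbb E(X_3-T_1-T_2)^2\le P_3-b_1-b_2$. The Markov chain $X_k-(U_k,Q)-X_3$ gives $\mathbb E[X_kX_3]=\mathbb E[\hat X_kT_k]\le\sqrt{a_kb_k}$.

The conditioning in (4c) determines $X_k$ and $T_k$ for $k\notin\mathcal A$. After these are removed, the first-band signal is

$$\sum_{k\in\mathcal A}g_{jk}X_k+\eta_j\Big(X_3-\sum_{k\notin\mathcal A}T_k\Big),$$

whose second moment is at most $\Pi_j(\mathcal A)$. The Gaussian maximum entropy bound gives (6b). Removing $\gamma_k\hat X_k$ from $Y_3$ gives (6a) and (6c) in the same way.

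Conversely, all these bounds are attained by a constant $Q$ and

$$X_k=\sqrt{a_k}\,U_k+\sqrt{P_k-a_k}\,\tilde U_k,\qquad X_3=\sqrt{b_1}\,U_1+\sqrt{b_2}\,U_2+\sqrt{P_3-b_1-b_2}\,\tilde U_3,$$

with $X_3'=\sqrt{P_3'}\,\tilde U_4$, where the $U$'s and $\tilde U$'s are independent standard Gaussians. The resulting regions are closed because the parameters range over a compact set. ∎

## IV. Single-Band cMACr without Cross-Reception

This section concerns the basic model. For $\mathcal A=\emptyset,\{\bar\jmath\},\{j\},\{1,2\}$ respectively, where $\bar\jmath=3-j$, condition (6b) reads

$$s_3\le\eta_j^2(P_3-b_1-b_2),\tag{7a}$$

$$s_{\bar\jmath3}\le\eta_j^2(P_3-b_j),\tag{7b}$$

$$s_{j3}\le\Pi_j-\eta_j^2b_{\bar\jmath},\tag{7c}$$

$$s_{123}\le\Pi_j:=P_j+\eta_j^2P_3+2\eta_j\sqrt{a_jb_j}.\tag{7d}$$

**Proposition 4.1.** For the basic model, $\mathcal C(\mathbf P)$ is contained in the set $\mathcal B(\mathbf P)$ of non-negative rates satisfying, for $j=1,2$,

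$$s_j\le\gamma_j^2P_j,\qquad s_{\bar\jmath3}\le\eta_j^2P_3,\tag{8a}$$

$$s_{123}\le P_j+\eta_j^2P_3+2\sqrt{(P_j-s_j/\gamma_j^2)(\eta_j^2P_3-s_{\bar\jmath3})}.\tag{8b}$$

*Proof.* Apply Propositions 3.1 and 3.2 with $\nu_j=1$ and $\nu_{\bar\jmath}=0$. Conditions (6a) and (7b) give $0\le a_j\le P_j-s_j/\gamma_j^2$ and $0\le\eta_j^2b_j\le\eta_j^2P_3-s_{\bar\jmath3}$. Substitute these in (7d). ∎

The cases $j=1$ and $j=2$ come from different divisions of the noise, so the values of $b_1$ and $b_2$ that they produce need not fit in one power budget. The next proof finds a compatible choice. Define

$$\theta=\frac{s_{12}}{s_1+s_2}=1+\frac{s_1s_2}{s_1+s_2},$$

with $\theta=1$ if $R_1=R_2=0$.

**Proposition 4.2.** For the basic model:

(i) If $\mathbf R\in\mathcal B(\mathbf P)$, and in particular if $\mathbf R\in\mathcal C(\mathbf P)$, then $\mathbf R\in\mathcal D_1(\theta\mathbf P)$.

(ii) Let $\gamma_k=\eta_j=1$. For every $\mathbf R$ with $R_1,R_2>0$ and every $0<\theta'<\theta$, there are powers $\mathbf P$ such that $\mathbf R\in\mathcal C(\mathbf P)$ and $\mathbf R\notin\mathcal D_1(\theta'\mathbf P)$.

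*Proof.* (i) Assume $\mathbf R\neq0$. Put $d_j=s_{j3}-s_3=(1+s_3)s_j$ and $m=s_3+d_1+d_2$. Since $s_{123}=s_3+(1+s_3)s_{12}$, we have

$$m\le s_{123}\le\theta m.\tag{9}$$

Take $a_j=P_j-s_j/\gamma_j^2$. Call receiver $j$ *strong* if $\eta_j^2P_3\ge m$, and *weak* otherwise. Take $b_j=0$ if it is strong, and $b_j=P_3-s_{\bar\jmath3}/\eta_j^2$ if it is weak. In both cases

$$0\le b_j\le P_3\Big(1-\frac{s_{\bar\jmath3}}m\Big)=\frac{P_3d_j}m,\tag{10}$$

so $b_1+b_2\le P_3$.

At a strong receiver, (10) gives

$$\eta_j^2\Big(P_3-\sum_{k\notin\mathcal A}b_k\Big)\ge m-\sum_{k\notin\mathcal A}d_k .$$

Hence (7a)–(7c) hold, and $\Pi_j\ge m$.

At a weak receiver, (7b) holds with equality and (7d) is (8b). Also $\eta_j^2b_{\bar\jmath}\le d_{\bar\jmath}$ by (10). The right side of (7a) is therefore at least $s_{\bar\jmath3}-d_{\bar\jmath}=s_3$, and that of (7c) is at least $m-d_{\bar\jmath}=s_{j3}$.

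At the relay, (6a) holds with equality, and the right side of (6c) is $s_1+s_2$. Now multiply $\mathbf P$ and all $a_j,b_j$ by $\theta\ge1$. Each right side in (6a), (6c) and (7) is multiplied by $\theta$. By (9) and the definition of $\theta$, all the conditions then hold.

(ii) For $q>0$, take $P_k=(1+q)s_k$ and independent Gaussian inputs. Let $\hat Y_3$ be $Y_3$ plus independent Gaussian noise of variance $q$. The first bound in (5) is at least $C(P_k/(1+q))=R_k$. By the chain rule, the second is at least

$$I(X_j;Y_j|X_3)+I(X_{\bar\jmath};\hat Y_3|X_j,X_3)=C(P_j)+R_{\bar\jmath}\ge R_1+R_2.$$

The third condition holds for large $P_3$, since its left side does not depend on $P_3$. So $\mathbf R\in\mathcal C(\mathbf P)$. By (6c), membership in $\mathcal D_1(\theta'\mathbf P)$ requires $\theta\le\theta'(1+q)$, which fails for small $q$. ∎

Since $\theta\to1$ as the rates decrease, DF is optimal in energy. Let $\mathcal L(\mathbf P)$ be the region (8) with each $s$ replaced by twice the corresponding rate sum. For example, $s_{23}$ becomes $2(R_2+R_3)$.

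**Proposition 4.3.** For the basic model with any gains, $\mathcal L(\mathbf P)$ is the low-power capacity region, and DF attains it. Precisely:

- $\mathcal C(\tau\mathbf P)\subseteq\tau\mathcal L(\mathbf P)$ for all $\tau>0$.
- If $\mathbf R\in\mathcal L(\mathbf P)$ and $0<c<1$, then $c\tau\mathbf R\in\mathcal D_1(\tau\mathbf P)$ for all sufficiently small $\tau$.

In particular, let $\gamma_k=\gamma$, $\eta_j=\eta$, $R_1=R_2$ and $R_3=0$. With $N_0=2$, the infimum of the total transmitted energy per message bit is given by

$$\frac{E_b}{N_0}=\left[\frac1{\gamma^2}+\frac1{2\eta^2}+\frac{(1-\gamma^{-2})^+}{1+2\eta^2}\right]\ln2.\tag{11}$$

*Proof.* The inequalities (8) are homogeneous of degree one in the $s$'s and the powers together. They remain true when the $s$'s are lowered. The first claim follows from $e^{2x}-1\ge2x$.

For small $\tau$, each $s$ belonging to the triplet $c\tau\mathbf R$ is at most $2\sqrt c\,\tau$ times the corresponding sum of entries of $\mathbf R$. This triplet thus lies in $\mathcal B(\sqrt c\,\tau\mathbf P)$. Its factor $\theta$ is at most $1/\sqrt c$ for small $\tau$, so Proposition 4.2(i) gives the second claim.

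For (11), put $r=2R_1$. By the linearized (8a), we can write $P_j=r/\gamma^2+x_j^2$ and $\eta^2P_3=r+y^2$ with $x_j,y\ge0$. The linearized (8b) becomes $(x_j+y)^2\ge r(1-\gamma^{-2})$. By the Cauchy–Schwarz inequality,

$$r(1-\gamma^{-2})^+\le\Big(\frac{x_1+x_2}2+y\Big)^2\le\Big(\frac12+\eta^2\Big)\Big(x_1^2+x_2^2+\frac{y^2}{\eta^2}\Big).$$

Equality is attained with $x_1=x_2$ and $y=2\eta^2x_1$. Finally, $E_b/N_0=(P_1+P_2+P_3)\ln2/(2r)$. ∎

**Remark 4.1.** For every $\gamma>1$, the cut-set bound gives a strictly smaller energy than (11), even when $X_1$ and $X_2$ are required to be independent. To see this, take the Gaussian inputs of Proposition 3.2 at the optimum above, so that $a_j=x_j^2>0$ and $0<\eta^2b_j=y^2<r$. Every input then has an independent component, which gives

$$\gamma^2\operatorname{Var}(X_j|X_{\bar\jmath},X_3)>r,\qquad\gamma^2\operatorname{Var}(X_1+X_2|X_3)>2r,$$

$$\eta^2\operatorname{Var}(X_3|X_j)>r,\qquad\operatorname{Var}(X_j+\eta X_3|X_{\bar\jmath})\ge2r-y^2>r.$$

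So at low power the only tight cuts are $\operatorname{Var}(X_j+\eta X_3)=2r$. A small increase in both correlations $\mathbb E[X_jX_3]$ makes these slack too, and all powers can then be reduced.

The bound (8) can also be tight at fixed powers.

**Proposition 4.4.** In the basic model, suppose that

$$\eta_2\ge\eta_1\qquad\text{and}\qquad\min\{1,\gamma_2^2\}\,P_2\ge\eta_1^2P_3(1+\gamma_1^2P_1).$$

Then DF achieves the capacity region, which is the set of non-negative rates satisfying

$$
\begin{gathered}
s_1\le\gamma_1^2P_1,\qquad s_{23}\le\eta_1^2P_3,\qquad s_{13}\le\eta_2^2P_3,\\
s_{123}\le P_1+\eta_1^2P_3+2\sqrt{(P_1-s_1/\gamma_1^2)(\eta_1^2P_3-s_{23})}.
\end{gathered}\tag{12}
$$

*Proof.* Necessity is part of Proposition 4.1. For sufficiency, take $a_1=P_1-s_1/\gamma_1^2$, $b_1=P_3-s_{23}/\eta_1^2$ and $a_2=b_2=0$. By (12) and the hypothesis,

$$s_2\le s_{12}-s_1\le s_{123}-s_{13}=(s_{23}-s_3)(1+s_1)\le\min\{1,\gamma_2^2\}P_2.$$

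This gives (6a) and (6c).

At receiver 1, the right sides of (7a) and (7b) equal $s_{23}$, and those of (7c) and (7d) equal $\Pi_1\ge s_{123}$. At receiver 2, the right sides of (7a) and (7c) are at least $\eta_2^2(P_3-b_1)\ge s_{23}$. Condition (7b) there is part of (12), and (7d) follows from $s_{123}\le s_{13}+P_2$. ∎

### Numerical example

Take $\gamma_k^2=4$, $\eta_j=1$ and $(P_1,P_2,P_3)=(1,20,4)$, so that Proposition 4.4 applies. For $R_1=R_2=C(s)$ and $R_3=0$, the binding condition is $s^2+2s\le9-s$. The symmetric capacity is exactly

$$\tfrac12\log_2\frac{3\sqrt5-1}2\approx0.757\text{ bit}.$$

The cut-set bound permits $s=1.96$, or $0.783$ bit. This is seen by taking Gaussian inputs, with $X_2$ independent of the others and squared correlation $0.51$ between $X_1$ and $X_3$.

The same unachievable pair lies in the Gaussian DF region as printed in [1, Prop. 5.1], with $\alpha_1=1$, $\alpha_3'=0.51$ and $\alpha_2=\alpha_3''=0$. That formula omits condition (7b). The general DF region [1, Prop. 4.1] includes it and is unaffected.

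## V. Gaussian cMACr with a Second Band or a Cross Link

We now return to the general model. At low power, DF is still as efficient as any scheme if its links to the relay are improved by 3 dB.

**Proposition 5.1.** For any channel satisfying (1)–(2), if $\mathbf R\in\mathcal C(\mathbf P)$ and $0<c<1$, then $c\tau\mathbf R\in\mathcal D_{1/2}(\tau\mathbf P)$ for all sufficiently small $\tau>0$.

*Proof.* By Propositions 3.1 and 3.2, conditions (6a) and (6b) hold with $\nu_1=\nu_2=\frac12$. They remain true with $s_k$ replaced by $2R_k$ and $C(x)$ by $x/2$. The two linearized conditions (6a) add up to the linearized (6c). Scale $\mathbf P,a_k,b_k$ by $\tau$, and use $C(\tau x)\ge c\tau x/2$ for small $\tau$. ∎

The next proposition shows that neither this statement nor Proposition 3.1 can be improved.

**Proposition 5.2.** Let $\nu_1,\nu_2\ge0$ and $\nu_1+\nu_2>1$. Consider the following two types of channel, both with $\gamma_1=\gamma_2$:

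- (A) the basic model with a second band added;
- (B) a single band, with receiver 1 hearing both transmitters and receiver 2 hearing only the relay.

For each type there are a channel, powers $\mathbf P$ and rates $\mathbf R=(R_1,R_2,0)$ such that, for all $0<\tau\le1$,

$$\tau\mathbf R\in\mathcal C(\tau\mathbf P)\qquad\text{and}\qquad\tau\mathbf R\notin\mathcal O_{\nu_1,\nu_2}(\tau\mathbf P).$$

The construction uses two waveforms that are hard to predict separately, while one combination of them is much easier to predict. For random vectors of length $N$, write $\langle\Psi,\Psi'\rangle=\sum_i\mathbb E[\Psi_i\Psi_i']$ and $\|\Psi\|^2=\langle\Psi,\Psi\rangle$. With $\xi_1,\xi_2$ independent standard Gaussians, put, for $1\le i\le N$,

$$
\begin{gathered}
\Phi_{ki}=\xi_k\lambda_k^i,\qquad Y_{3i}=\Phi_{1i}+\Phi_{2i}+Z_{3i},\\
S_i=\omega_1\Phi_{1i}+\omega_2\Phi_{2i},\qquad\hat S_i=\mathbb E[S_i|Y_3^{i-1}].
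\end{gathered}\tag{13}
$$

**Lemma 5.3.** If $\nu_1,\nu_2\ge0$ and $\nu_1+\nu_2>1$, there are $N$, $\lambda_k>1$, $\omega_k>0$ and $\ell_k>0$ such that

$$\ell_k<I(\xi_k;Y_3^N|\xi_{\bar k}),\qquad\ell_1+\ell_2<I(\xi_1,\xi_2;Y_3^N),\tag{14}$$

$$\|S-\hat S\|^2<2\sum_k\nu_k\omega_k^2\ell_k.\tag{15}$$

*Proof.* For $0<\epsilon<1$, set

$$\lambda_1^2=1+\epsilon,\quad\lambda_2^2=1+\epsilon+\epsilon^2,\quad\omega_k=(\lambda_k^2-1)^{-1/2},\quad\ell_k=(1-\epsilon)N\ln\lambda_k.$$

Let $v_t=(\lambda_1^{-t},\lambda_2^{-t})^{\mathsf T}$ and $F_i=\sum_{t=1}^{i-1}v_tv_t^{\mathsf T}$. The matrix $F_i$ is invertible for $i\ge3$, and it converges to

$$F=\Big[\frac1{\lambda_j\lambda_k-1}\Big]_{j,k}=\Omega\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\Omega,\qquad\rho=\frac{\sqrt{(\lambda_1^2-1)(\lambda_2^2-1)}}{\lambda_1\lambda_2-1},$$

where $\Omega=\operatorname{diag}(\omega_1,\omega_2)$. We have $\rho<1$, because $1-\rho^2=(\lambda_1-\lambda_2)^2/(\lambda_1\lambda_2-1)^2$.

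Since $Y_{3,i-t}=(\Phi_{1i},\Phi_{2i})\,v_t+Z_{3,i-t}$, the least-squares estimate of $(\Phi_{1i},\Phi_{2i})$ from $Y_3^{i-1}$ has error covariance $F_i^{-1}$. The conditional mean does at least as well. With $\omega=(\omega_1,\omega_2)^{\mathsf T}$, this gives

$$\limsup_{N\to\infty}\frac{\|S-\hat S\|^2}N\le\omega^{\mathsf T}F^{-1}\omega=\frac2{1+\rho}.$$

As $\epsilon\to0$, we have $\rho\to1$ and $2\omega_k^2\ell_k/N\to1$. So we can fix $\epsilon$ with $2/(1+\rho)<2\sum_k\nu_k\omega_k^2\ell_k/N$, an inequality that does not depend on $N$. Then (15) holds for large $N$.

For (14), first $I(\xi_k;Y_3^N|\xi_{\bar k})\ge C(\lambda_k^{2N})>\ell_k$. Next, the Gram matrix of the two vectors $(\lambda_k^i)_{i\le N}$ is $\Gamma=\Lambda F_{N+1}\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_1^{N+1},\lambda_2^{N+1})$. Thus

$$I(\xi_1,\xi_2;Y_3^N)=\tfrac12\ln\det(\mathrm{Id}+\Gamma)\ge(N+1)\ln(\lambda_1\lambda_2)+\tfrac12\ln\det F_{N+1}.$$

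The last term converges to a finite limit, so (14) also holds for large $N$. ∎

*Proof of Proposition 5.2.* Fix the parameters of Lemma 5.3, and put

$$K=\|S\|^2-2\sum_k\nu_k\omega_k^2\ell_k.$$

By orthogonality, $\langle S,\hat S\rangle=\|\hat S\|^2=\|S\|^2-\|S-\hat S\|^2$, so (15) says that $\|\hat S\|^2>K$. Fix $\kappa>0$ small enough that

$$\big(1-\kappa\max\{1,\omega_1+\omega_2\}\big)\|\hat S\|^2>K.\tag{16}$$

Let $\gamma_1=\gamma_2=\gamma$. Divide time into frames of $L=N+M$ symbols, each with a *head* of $N$ symbols and a *tail* of $M$ symbols. We will take $\gamma$ large, and then $M$ large.

*The head.* Transmitter $k$ sends $\Phi_k/\gamma$, and the relay sends $\kappa\hat S/\gamma$ in the first band. The relay's rule is strictly causal, and its observation is (13) for every $\gamma$.

Write $\hat S=\bar S+\tilde S$, where $\bar S$ is linear in $(\xi_1,\xi_2)$ and $\tilde S$ is linear in $Z_3^N$. Let $\Psi$ be linear in $(\xi_1,\xi_2)$, and let $Y^N=(\Psi+\kappa\hat S)/\gamma+Z^N$ with independent white noise $Z^N$. Then

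$$2I(\xi_1,\xi_2;Y^N)=\ln\frac{\det\big(\mathrm{Id}+\gamma^{-2}\operatorname{Cov}(\Psi+\kappa\hat S)\big)}{\det\big(\mathrm{Id}+\gamma^{-2}\operatorname{Cov}(\kappa\tilde S)\big)},$$

and hence

$$\lim_{\gamma\to\infty}2\gamma^2I(\xi_1,\xi_2;Y^N)=\|\Psi+\kappa\bar S\|^2\ge\|\Psi\|^2+2\kappa\langle\Psi,\hat S\rangle.\tag{17}$$

*Gains and tail for type (A).* Take $\eta_1=\eta_2=1$, and let $J_j=I(\xi_1,\xi_2;Y_j^N)$ be the information that receiver $j$ obtains from a head. Set

$$\eta_j'^2=2(\ell_1+\ell_2-J_j)+\gamma^{-4}.$$

In the tail only the relay transmits. It sends an independent white Gaussian vector of total energy $E_3'=1$ in the second band. Put $e_1=e_2=0$.

*Gains and tail for type (B).* Take $g_{1k}=\omega_k$, $g_{2k}=0$, $\eta_1=1$, $\eta_2=2(1+\kappa)/\kappa$ and $E_3'=0$. Let $J_1=I(\xi_1;Y_1^N)$ and $J_2=I(\xi_2;Y_1^N|\xi_1)$. Define $e_k$ by

$$(1+\kappa)^2\omega_k^2e_k=2(\ell_k-J_k)+\gamma^{-4}.$$

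In the tail, transmitter $k$ sends an independent white Gaussian vector $U_k$ of total energy $e_k$. The relay sends $\kappa(\omega_1U_1+\omega_2U_2)$.

In both types $J_1,J_2\to0$ as $\gamma\to\infty$, so we may assume $J_1,J_2\le\frac12\min\{\ell_1,\ell_2\}$. With $e_0=\omega_1^2e_1+\omega_2^2e_2$, the energies per frame are

$$E_k=\|\Phi_k\|^2/\gamma^2+e_k,\qquad E_3=\kappa^2\big(\|\hat S\|^2/\gamma^2+e_0\big).$$

We take $\mathbf P=(E_1,E_2,E_3,E_3')/L$ and $\mathbf R=(\ell_1,\ell_2,0)/L$.

*Achievability.* Regard a frame as one use of a memoryless cMACr, with the relay's head rule absorbed into the channel. The input of transmitter $k$ is $\xi_k$ together with its tail, and the input of the relay is its tail. Apply DF to this channel. The auxiliary variables are constant in type (A), and are the vectors $U_k$ in type (B).

Conditions (4a) and (4b) follow from (14). For nonempty $\mathcal A$, condition (4c) becomes

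$$\sum_{k\in\mathcal A}\ell_k\le I(\xi_{\mathcal A};Y_j^N|\xi_{\mathcal A^c})+M\,C\big(\mathcal E_j(\mathcal A)/M\big),\tag{18}$$

where $\mathcal E_j(\mathcal A)$ is the received tail energy given below. The last term tends to $\mathcal E_j(\mathcal A)/2$ as $M\to\infty$, so it is enough to check (18) strictly in this limit.

In type (A), $\mathcal E_j(\mathcal A)=\eta_j'^2$, and $\eta_j'^2/2>\ell_1+\ell_2-J_j>\max\{\ell_1,\ell_2\}$. This suffices for all three sets $\mathcal A$.

In type (B), $\mathcal E_1(\mathcal A)=(1+\kappa)^2\sum_{k\in\mathcal A}\omega_k^2e_k$, which exceeds $2\sum_{k\in\mathcal A}(\ell_k-J_k)$. The mutual information in (18) at receiver 1 is at least $\sum_{k\in\mathcal A}J_k$, because $\xi_1$ and $\xi_2$ are independent. At receiver 2, $\mathcal E_2(\mathcal A)=4\mathcal E_1(\mathcal A)>4\sum_{k\in\mathcal A}\ell_k$. So (18) holds at both receivers for large $M$.

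With Gaussian codebooks, the energies spent per frame, including that of the relay's head, concentrate around their stated values. An arbitrarily small excess is removed by idle symbols, at an arbitrarily small cost in rate. Hence $\mathbf R\in\mathcal C(\mathbf P)$. Staying idle for a fraction $1-\tau$ of the time gives $\tau\mathbf R\in\mathcal C(\tau\mathbf P)$.

*Violation of the bound.* Suppose that $\tau\mathbf R\in\mathcal O_{\nu_1,\nu_2}(\tau\mathbf P)$ for some $\tau>0$. Use $s_k\ge2R_k$ and $C(x)\le x/2$ in Proposition 3.2, and multiply through by $L/\tau$. We obtain $a_k,b_k\ge0$ with $b_1+b_2\le E_3$ and $a_k\le E_k-2\nu_k\ell_k/\gamma^2$, such that

$$2(\ell_1+\ell_2)\le\sum_k\big(g_{jk}^2E_k+2g_{jk}\eta_j\sqrt{a_kb_k}\big)+\eta_j^2E_3+\eta_j'^2E_3',\qquad j=1,2.\tag{19}$$

These conditions involve neither $\tau$ nor $M$. Since $\sum_k\omega_k^2\|\Phi_k\|^2=\|S\|^2$, the arithmetic–geometric mean inequality gives

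$$2\sum_k\omega_k\sqrt{a_kb_k}\le\kappa\sum_k\omega_k^2a_k+\frac{E_3}\kappa\le2\kappa e_0+\frac\kappa{\gamma^2}\big(K+\|\hat S\|^2\big).\tag{20}$$

In type (A), (19) reads $2J_j-\gamma^{-4}\le E_j+E_3+2\sqrt{a_jb_j}$. Multiply by $\gamma^2\omega_j$, sum over $j$, and apply (20):

$$\sum_j\omega_j\big(2\gamma^2J_j-\gamma^{-2}-\|\Phi_j\|^2\big)\le(\omega_1+\omega_2)\kappa^2\|\hat S\|^2+\kappa\big(K+\|\hat S\|^2\big).\tag{21}$$

In type (B), use (19) with $j=1$, and apply (20). The left side of (19) equals $(1+\kappa)^2e_0+2(J_1+J_2)-2\gamma^{-4}$, so the terms in $e_0$ cancel:

$$2\gamma^2(J_1+J_2)-2\gamma^{-2}-\|S\|^2\le\kappa^2\|\hat S\|^2+\kappa\big(K+\|\hat S\|^2\big).\tag{22}$$

Now apply (17), with $\Psi=\Phi_j$ for (21) and $\Psi=S$ for (22). As $\gamma\to\infty$, each left side tends to a limit of at least $2\kappa\langle S,\hat S\rangle=2\kappa\|\hat S\|^2$. Each right side is independent of $\gamma$ and, by (16), is strictly smaller than $2\kappa\|\hat S\|^2$. For large $\gamma$ this is a contradiction. ∎

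**Remark 5.1.** A channel of type (A) has no cross-reception. Taking $\nu_1=\nu_2=1$ therefore refutes the Gaussian form of [1, Prop. 4.3], which is also [2, Prop. 4.3] in the arXiv numbering. Since $\mathcal D_\nu\subseteq\mathcal O_{\nu,\nu}$, the examples also show that $\frac12$ in Proposition 5.1 cannot be replaced by any larger variance. The 3 dB is measured in transmitter–relay gain, and we do not claim a large gap in rate.

**Remark 5.2.** In type (B), receiver 2 hears only the relay, so the relay can decode both messages under any reliable code. With a single transmitter, this makes DF optimal, as in the multicast relay channel of [1]. With two it does not. The gain in our scheme comes from reinforcing a combination of the signals before either has been decoded.

## VI. Conclusions

We have determined how far DF can be improved on the Gaussian cMACr in two senses. For the single-band channel without cross-reception, its worst-case power penalty at given rates is exactly $\theta$. DF attains the low-power capacity region of that channel for all gains, and the full capacity region under the hypothesis of Proposition 4.4. When a second relay band or a cross link is allowed, with each transmitter still out of range of some receiver, the worst-case low-power loss is exactly 3 dB of transmitter–relay gain. The region $\mathcal O_{\nu_1,\nu_2}$ is an outer bound for this whole class precisely when $\nu_1+\nu_2\le1$. Whether $\mathcal O_{1,1}$ is an outer bound for the basic model at all powers is left open.
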